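# The Empirical Content of Bayesianism in a Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molavi (2021) shows that a prior and a distribution of posteriors can be rationalized by Bayesian updating under a subjective model if and only if the mean posterior is bounded by a multiple of the prior. That model must allow for each agent's signal, but it need not allow for the survey as a whole. This paper asks what changes when a model shared by the agents must allow for the independent posteriors of $n$ agents at once. For an infinite population and any Polish state space, I give a necessary and sufficient condition, and a formula for the highest probability that a common prior can assign to the observed cross-section. With finitely many states, the formula yields a test based on a single survey. When posteriors are ordered by likelihood ratio, consistency for two agents implies consistency for any finite number. For nondegenerate Gaussian beliefs in any dimension, let $\rho$ be the largest ratio of forecast variance to its rational-expectations level. Data that pass the one-agent test are consistent for $2\le n<\infty$ exactly when $\rho\le2$, and for $n=\infty$ exactly when $\rho<1$. For $1\le\rho<2$, the least misspecification that explains such data is $n^{\rho-1+o(1)}$.

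## 1 Introduction

Surveys of expectations are a leading source of evidence on whether people are Bayesian. Molavi (2021) shows how little this evidence can establish when agents may be wrong about the distribution of their signals. His analyst observes the common prior of a large population and the distribution of its posteriors. She looks for a subjective model that generates those posteriors and understates the probability of any set of signals by at most a constant factor. Such a model exists exactly when the mean posterior is bounded by a multiple of the prior.

There is an asymmetry in this exercise. The analyst uses the whole population to identify the distribution of posteriors, while the subjective model is checked against one agent's signal. Suppose the prior on two states is uniform and half of the population becomes certain of each state. The mean posterior equals the prior, yet no common prior allows two agents to be certain of different states. This paper asks which observations can be rationalized by a shared model that *does not rule out the analyst's data*.

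I apply Molavi's domination requirement to $n$ agents jointly and write $c_n$ for the best constant. His theorem describes when $c_1$ is finite. I obtain four results about the rest of the sequence.

First, $c_\infty$ is finite if and only if almost all posteriors contain a common component and Molavi's condition holds after each posterior is divided by the share of that component (Theorem 1). This gives a formula for $c_\infty$ on any Polish state space. Its reciprocal is the highest probability that a common prior can assign to the observed cross-section.

Second, if the state is real and posteriors are ordered by likelihood ratio, then $c_n\le(n-1)^2c_1c_2$ for $2\le n<\infty$ (Theorem 2). Any inconsistency visible in a finite group is then visible in a pair. The order $n^2$ cannot be improved.

Third, with $k$ states and a full-support prior, $k$ agents decide consistency for all finite groups. The formula for $c_\infty$ also gives a finite-sample test. Up to a factor $k^2$ in the significance level, it rejects whenever any valid nonrandomized test based on the empirical distribution does (Theorem 3).

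Fourth, I characterize consistency for every $n$ in the nondegenerate Gaussian case (Theorem 4). Beyond Molavi's condition, every finite group of two or more agents imposes the same restriction: forecast variance is at most *twice* its rational-expectations level in each direction. The factor depends on neither the group's size nor the dimension. Strictly between the rational-expectations level and this threshold, $c_n$ grows polynomially, with an explicit exponent. An infinite Gaussian cross-section above the rational-expectations level has probability zero under every shared model (Theorem 5). In particular, no shared misspecification reproduces diagnostic overreaction in an infinite Gaussian population.

The one-agent theory goes back to Diaconis and Zabell (1982) and includes Shmaya and Yariv (2016), Bohren and Hauser (2021), and Molavi (2021, 2025). A separate literature asks which joint distributions of posteriors a common prior generates exactly; see Dawid, DeGroot, and Mortera (1995), Burdzy and Pitman (2020), Arieli, Babichenko, Sandomirskiy, and Tamuz (2021), and He, Sandomirskiy, and Tamuz (2021). That is the case in which the domination constant equals one.

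Two papers on finite state spaces are closest to this one. Arieli and Babichenko (2022) characterize the feasible laws of the empirical distribution of posteriors as mean-preserving spreads, and relate their support to Molavi's question. The finite-state, finite-sample case of Theorem 1 solves an extremal problem over their feasible set. It also shows that being in the support is more demanding than Molavi's condition. Arieli, Babichenko, and Sandomirskiy (2024) show that, conditional on the state, feasibility restricts only one-agent marginals. Lemma 1 adapts their idea to domination. Finally, the rational-expectations bound on dispersion is familiar from correctly specified Gaussian models (e.g., Bergemann, Heumann, and Morris, 2015). The subjective models here need be neither Gaussian nor correct, and non-Gaussian models are needed to reach the factor of two when $n\ge3$.

## 2 Setup

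### 2.1 The Environment

The state $x$ belongs to a complete separable metric space $X$. Spaces of probability measures carry the weak topology and its Borel sigma-algebra. Agents share a prior $\mu_0\in\Delta(X)$. As in Molavi (2021), the state is fixed, and agents receive i.i.d. signals and apply the same updating rule. Their posteriors $\mu_1,\mu_2,\dots$ are therefore i.i.d. with some distribution $F\in\Delta(\Delta(X))$. The analyst observes the pair $(\mu_0,F)$.

Write $\hat F_n=\frac1n\sum_{i=1}^n\delta_{\mu_i}$ and $\mu(u)=\int u\,d\mu$. For measures $P$ and $Q$, let
$$\|P/Q\|=\inf\{c:P\le cQ\},\qquad \inf\emptyset=\infty .$$
Finiteness of this number is what Molavi calls uniform absolute continuity. For probability measures, $1/\|P/Q\|$ is the largest share with which $P$ can enter a mixture equal to $Q$, or its "grain" in the language of Kalai and Lehrer (1993). The map $(P,Q)\mapsto\|P/Q\|$ is lower semicontinuous, hence measurable.

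### 2.2 Joint Bayes Plausibility

**Definition 1.** Let $n\in\{1,2,\dots,\infty\}$. A *subjective model* for $n$ agents is a joint distribution $\mathbb Q$ of the state and $n$ posteriors such that $x$ has law $\mu_0$ and, for each $i$, the conditional law of $x$ given $\mu_i$ is $\mu_i$. Let $\mathbb Q_\Delta$ denote its marginal on the posteriors, and set
$$c_n=\inf_{\mathbb Q}\|F^n/\mathbb Q_\Delta\|,$$
where $F^n$ is the product measure. The pair $(\mu_0,F)$ is *$n$-consistent* if $c_n<\infty$.

A subjective model may be asymmetric, may correlate agents arbitrarily, and may anticipate posteriors that never occur. Section 4.1 shows that working with posteriors instead of signals loses nothing. Dropping agents shows that $1\le c_1\le c_2\le\dots\le c_\infty$.

Two reformulations will be useful. For $G\in\Delta(\Delta(X))$, let $J_G(dx,d\mu)=\mu(dx)G(d\mu)$. Call a measure $B$ on $X\times\Delta(X)$ *admissible* if $B\le J_G$ for some $G$ with $\int\mu\,G(d\mu)=\mu_0$. Admissible measures form a convex set. A *coupling* is an $X$-valued random variable $\xi$ defined jointly with $n$ independent draws $\mu_i$ from $F$.

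If $F^n\le c\mathbb Q_\Delta$, then reweighting $\mathbb Q$ by $dF^n/d\mathbb Q_\Delta$ gives a coupling whose law is at most $c\mathbb Q$. Lemma 1 of the appendix therefore yields
$$c_n=\inf\{c:\text{for some coupling, }\operatorname{Law}(\xi,\mu_i)/c\text{ is admissible for all }i\}.\tag{1}$$

Next, call an $F$-integrable function $g\ge0$ an *$n$-weight* if some coupling satisfies $\operatorname{Law}(\xi\mid\mu_i)\le g(\mu_i)\mu_i$ almost surely for all $i$. This notion does not involve the prior. For finite $n$, a coupling in (1) can be averaged over permutations of the agents, so that all the pairs $(\xi,\mu_i)$ have the same law. Lemma 2 then gives
$$c_n=\inf_{g\text{ an }n\text{-weight}}\Big\|\int g(\mu)\,\mu\,F(d\mu)\Big/\mu_0\Big\|.\tag{2}$$
Every weight is at least one almost surely, and $g\equiv1$ is a $1$-weight. Thus $c_1=\|\int\mu\,F(d\mu)/\mu_0\|$, which is Molavi's characterization.

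## 3 The Empirical Content of Bayesianism in a Population

### 3.1 The Main Result

Define
$$C(F)=\inf_{\pi\in\Delta(X)}\Big\|\int\|\pi/\mu\|\;\mu\,F(d\mu)\Big/\mu_0\Big\|,\tag{3}$$
where the objective is infinite unless $\|\pi/\mu\|$ is $F$-integrable. By Lemma 2, the objective at $\pi$ is at most $c$ exactly when $(\pi\otimes F)/c$ is admissible.

**Theorem 1.** *The pair $(\mu_0,F)$ is $\infty$-consistent if and only if $C(F)<\infty$. Moreover,*
$$c_\infty=\lim_{n\to\infty}c_n=C(F)\qquad\text{and}\qquad\max_{\mathbb Q}\mathbb Q(\hat F_n\to F)=\frac1{C(F)},$$
*where the maximum is over subjective models for infinitely many agents. If $F$ is the empirical distribution of a list of $n$ posteriors, then also $\max_{\mathbb Q}\mathbb Q(\hat F_n=F)=1/C(F)$ over models for $n$ agents.*

*Proof of the "if" direction.* Suppose $(\pi\otimes F)/c$ is admissible. Under $\mathbb H=\pi\otimes F^\infty$, each pair $(x,\mu_i)$ has law $\pi\otimes F$. Lemma 1 gives a subjective model with $\mathbb H\le c\mathbb Q$. Hence $c_\infty\le c$, and so $c_\infty\le C(F)$. The strong law for empirical measures also gives $\mathbb Q(\hat F_n\to F)\ge1/c$.

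If $F$ comes from a list of $n$ posteriors, let $\mathbb H$ instead draw $x$ from $\pi$ and independently assign the list to the agents in uniformly random order. Each pair again has law $\pi\otimes F$, so Lemma 1 gives a model with $\mathbb Q(\hat F_n=F)\ge1/c$. ∎

*Proof of the "only if" direction.* Suppose $c=\lim c_n$ is finite, and let $a_n=c+1/n$. By (1) and convexity, there are couplings $\xi_n$ for $n$ agents such that
$$a_n^{-1}\,\mathbb E[\delta_{\xi_n}\otimes\hat F_n]$$
is admissible. The laws of the $\xi_n$ are bounded by $(c+1)\mu_0$, so a subsequence converges to some $\pi$. Let $u$ and $w$ be bounded continuous functions on $X$ and $\Delta(X)$. Since $\mathbb E|\hat F_n(w)-F(w)|\to0$, along this subsequence
$$\mathbb E[u(\xi_n)\hat F_n(w)]\to\pi(u)F(w).$$
By Lemma 3, $(\pi\otimes F)/c$ is admissible. Therefore $C(F)\le\lim c_n\le c_\infty\le C(F)$, and $\pi$ attains the infimum in (3). If instead $\lim c_n=\infty$, the "if" direction shows that all three quantities are infinite.

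It remains to bound the probabilities from above. Suppose $E=\{\hat F_n\to F\}$ has $\mathbb Q$-probability $p>0$, and let $\pi$ be the law of $x$ given $E$. The measures $\mathbb E_{\mathbb Q}[\mathbf 1_E\,\delta_x\otimes\hat F_n]$ are admissible. By dominated convergence and Lemma 3, so is $p\,(\pi\otimes F)$. Hence $C(F)\le1/p$. For $E=\{\hat F_n=F\}$, the same argument applies without taking a limit. ∎

The distribution $\pi$ is what the model predicts about the state once the survey is known. An agent who considers that survey possible must carry some share of $\pi$ in her posterior. If the share is small, the model must expect her posterior to arise mostly in other surveys. The factor $\|\pi/\mu\|$ counts those other occurrences. Replacing it by one returns Molavi's condition.

### 3.2 Finite Groups

Suppose $X$ is a closed subset of $\mathbb R$. Say that posteriors are *ordered* if $F$ is the law of $\mu^s$ for $s$ uniform on $(0,1)$, where the $\mu^s$ have jointly measurable densities $p_s$ with respect to a common sigma-finite measure and
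$$p_s(x)p_t(x')\ge p_s(x')p_t(x)\qquad\text{for }s\le t,\ x\le x'.\tag{4}$$
This is the monotone likelihood ratio property. Different indices may give the same posterior, so $F$ may have atoms.

**Theorem 2.** *If posteriors are ordered, then $c_n\le(n-1)^2c_1c_2$ for $2\le n<\infty$. In particular, $2$-consistency implies $n$-consistency for every finite $n$.*

*Proof.* Let $g$ be a $2$-weight and let $\bar g=\int g\,dF$. I show that
$$g_n=(n-1)g+(n-1)(n-2)\bar g\quad\text{is an }n\text{-weight.}\tag{5}$$
In the coupling associated with $g$, let $\kappa(\cdot\mid s,t)$ be the conditional law of $\xi$ given the posteriors $(\mu^s,\mu^t)$. Averaging over the two orders makes $\kappa$ symmetric, with
$$\int_0^1\kappa(\cdot\mid s,t)\,dt\le g(\mu^s)\mu^s\qquad\text{for almost every }s.\tag{6}$$
For $n$ agents with independent uniform indices $s_i$, draw $\xi$ from $\kappa(\cdot\mid\min_js_j,\max_js_j)$.

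Condition on $s_i=s$. If agent $i$ is one of the two extremes, there are $n-1$ candidates for the other. By (6), this case contributes at most $(n-1)g(\mu^s)\mu^s$ to the conditional law of $\xi$. Otherwise there are $(n-1)(n-2)$ candidates for the ordered pair of extremes, and each contributes at most
$$\nu_s=\int_0^s\!\int_s^1\kappa(\cdot\mid t,t')\,dt'\,dt.$$
Enlarging either range of integration and using (6) gives
$$\nu_s\le\int_0^sg(\mu^t)\mu^t\,dt\qquad\text{and}\qquad\nu_s\le\int_s^1g(\mu^t)\mu^t\,dt.\tag{7}$$
Let $h(x)=\mu^s((-\infty,x])$. Integrating (4) over states weakly below $x$, or over states above $x$, gives
$$h\,p_t\le p_s\quad(t\le s),\qquad(1-h)\,p_t\le p_s\quad(t\ge s).$$
Multiply the first inequality in (7) by $h$ and the second by $1-h$, and add. The result is $\nu_s\le\bar g\mu^s$. Thus the law of $\xi$ given $s_i$ is at most $g_n(\mu_i)\mu_i$. The same bound holds given $\mu_i$, which proves (5).

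If $\int g\mu\,dF\le c\mu_0$, then $\bar g\le c$, and
$$\int g_n\mu\,dF\le\big[(n-1)c+(n-1)(n-2)c\,c_1\big]\mu_0\le(n-1)^2c_1c\,\mu_0.$$
Equation (2) completes the proof. ∎

### 3.3 Special Cases

With finitely many states and a full-support prior, every $F$ is $1$-consistent. To describe the restrictions that appear for larger $n$, let
$$\psi(F)=\min_{x\in X}\int\frac{F(d\mu)}{\mu(x)},\qquad\psi_n=\mathbb E_{F^n}[\psi(\hat F_n)],\qquad\psi_\infty=\psi(F).$$

**Theorem 3.** *Suppose $X$ has $k\ge2$ elements and $\mu_0$ has full support.*

*(a) For every $n\le\infty$, $\ \psi_n/k\le c_n\le\psi_n/\min_x\mu_0(x)$.*

*(b) A $k$-consistent pair is $n$-consistent for every finite $n$, and $c_n=O(n^{k-1})$. A $(k-1)$-consistent pair need not be $k$-consistent.*

*(c) Every subjective model for $n<\infty$ agents satisfies $\mathbb E_{\mathbb Q}[C(\hat F_n)]\le k^2$.*

*Proof.* In any subjective model, with $x$ the realized state,
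$$\mathbb E_{\mathbb Q}[1/\mu_i(x)\mid\mu_i]=|\operatorname{supp}\mu_i|\le k.\tag{8}$$

(a) Let $n$ be finite. By (8), $\mathbb E_{\mathbb Q}[\psi(\hat F_n)]\le k$, so $\psi_n\le kc_n$. For the upper bound, suppose $\psi_n<\infty$. Let $\xi$ minimize $\sum_i1/\mu_i(x)$ over $x$, breaking ties by a fixed order on $X$. With $0/0=0$, the function
$$g(\mu)=\sum_x\frac{\Pr(\xi=x\mid\mu_1=\mu)}{\mu(x)}$$
is an $n$-weight, and symmetry gives $\int g\,dF=\mathbb E[1/\mu_1(\xi)]=\psi_n$. Now apply (2).

For $n=\infty$, use Theorem 1. Point masses $\pi$ give the upper bound. For the lower bound, every $\pi$ has a state $x$ with $\pi(x)\ge1/k$, so $\|\pi/\mu\|\ge1/(k\mu(x))$. The measure in the numerator of (3) then has total mass at least $\psi(F)/k$.

(b) The minimum of nonnegative numbers is subadditive in each argument. Hence
$$\min_x\sum_{i=1}^n\frac1{\mu_i(x)}\le\sum_{j:X\to\{1,\dots,n\}}\ \min_x\frac1{\mu_{j(x)}(x)}.$$
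Each of the $n^k$ terms involves at most $k$ agents and has expectation at most $k\psi_k$. Thus $\psi_n\le kn^{k-1}\psi_k$, and (a) gives the first claim. For the second, let each agent exclude one uniformly random state and hold uniform beliefs over the rest. Then $\psi_{k-1}=k-1$ and $\psi_k=\infty$.

(c) Lemma 3 and compactness of $\Delta(X)$ make $C$ lower semicontinuous, hence measurable. Taking $\pi=\delta_x$ at the realized state gives
$$C(\hat F_n)\le\frac1n\sum_{i=1}^n\sum_{y\in X}\frac{\mu_i(y)}{\mu_0(y)\,\mu_i(x)}.$$
By (8) and $\mathbb E_{\mathbb Q}[\mu_i(y)]=\mu_0(y)$, each summand has expectation at most $k$. ∎

Part (c) says that $C(\hat F_n)/k^2$ is an e-value in the sense of Vovk and Wang (2021). By Markov's inequality, rejecting when $C(\hat F_n)\ge k^2/\alpha$ has level $\alpha$ under every subjective model, whatever the correlation between agents. Its level is at most $c\alpha$ if the true law is at most $c\,\mathbb Q_\Delta$. Conversely, consider any nonrandomized test based on $\hat F_n$ that has level $\alpha$ under every model. By Theorem 1, it must accept whenever $C(\hat F_n)<1/\alpha$.

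**Example 1.** Let the prior on $X=\{H,L\}$ be uniform. Three quarters of the agents become certain of $H$, and the rest assign it probability $p$. Molavi's example has $p=0.8$. For every $p$, $c_1\le2$. The only possible common component is $\pi=\delta_H$, so
$$C(F)=\max\Big\{2,\frac{1-p}{2p}\Big\}.$$
The cross-section with $p=0.8$ can have probability one half. The one with $p=0.001$ is rejected at the one percent level.

Inconsistency does not require anyone to be certain. If $\mu(H)$ is uniform on $(0,1)$, the mean posterior equals the prior, but $\psi(F)=\infty$. This limiting cross-section has probability zero under every subjective model.

**Example 2.** The order $n^2$ in Theorem 2 is sharp. Take three equally likely states, $n\ge3$, and $\delta=n^{-2}$. Let the posteriors
$$(1-\delta,\delta,0),\qquad\big(\tfrac{1-\delta}2,\delta,\tfrac{1-\delta}2\big),\qquad(0,\delta,1-\delta)$$
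have probabilities $1/n$, $1-2/n$, and $1/n$. They are ordered. A sample containing both extreme posteriors has $\psi=n^2$, and any other sample has $\psi\le3$. Thus $\psi_2\le5$ and $c_1\le c_2\le15$. A sample of size $n$ contains both extremes with probability tending to $(1-1/e)^2$, so $c_n$ is at least a constant multiple of $n^2$.

I now turn to Gaussian beliefs. Let $X=\mathbb R^d$ and
$$\mu_0=\mathcal N(0,\Sigma),\qquad\mu_i=\mathcal N(m_i,V),\qquad m_i\sim\mathcal N(b,T),$$
where $V$, $T$, and $A=\Sigma-V$ are positive definite. Denote this distribution of posteriors by $F_{b,T}$, and identify the posterior $\mathcal N(m,V)$ with the forecast $m$. Write $\preceq$ for the positive semidefinite order, and set
$$K=A\Sigma^{-1},\qquad R=A-A\Sigma^{-1}A=(A^{-1}+V^{-1})^{-1},\qquad\Gamma=\begin{pmatrix}\Sigma&A\\A&A\end{pmatrix}.$$
Under rational expectations, $(x,m_i)$ has law $\mathcal N(0,\Gamma)$, which is admissible. If signal noise is purely idiosyncratic, the cross-section of forecasts is $\mathcal N(Kx,R)$. Dispersion relative to this benchmark is
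$$\rho=\max_{\lambda\ne0}\frac{\lambda'T\lambda}{\lambda'R\lambda}.$$

**Theorem 4.** *In this Gaussian environment:*

*(a) The pair is $1$-consistent if and only if $T\preceq A$ and $b\in\operatorname{range}(A-T)$.*

*(b) For each $2\le n<\infty$, it is $n$-consistent if and only if it is $1$-consistent and $\rho\le2$.*

*(c) It is $\infty$-consistent if and only if $\rho<1$.*

*(d) If it is $1$-consistent and $1\le\rho<2$, then $c_n=n^{\rho-1+o(1)}$ as $n\to\infty$.*

Part (a) is Molavi's condition for the mean posterior $\mathcal N(b,V+T)$, evaluated using Lemma 4(a). I prove the other parts in two steps.

*Proof of necessity and of the lower bound.* Take a coupling and a constant $c$ as in (1). By Lemma 4(b), for every $i$ and $\lambda$,
$$\mathbb E\big[e^{\lambda'(m_i-K\xi)}\big]\le c\,e^{\lambda'R\lambda/2}.\tag{9}$$
Apply this to agent 1 with $\lambda$ and to agent 2 with $-\lambda$. The Cauchy–Schwarz inequality eliminates the state:
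$$e^{\lambda'T\lambda/4}=\mathbb E\big[e^{\lambda'(m_1-m_2)/2}\big]\le c\,e^{\lambda'R\lambda/2}.$$
Scaling up $\lambda$ gives $T\preceq2R$, as required in (b).

For (c), Theorem 1 allows $\xi$ to be independent of the forecasts. Then (9) reads
$$\mathbb E\big[e^{\lambda'(b-K\xi)}\big]\le c\,e^{\lambda'(R-T)\lambda/2}.$$
If $\rho\ge1$, there is $\lambda\ne0$ such that the moment generating function of $\lambda'(b-K\xi)$ is bounded on the whole real line. This variable must vanish almost surely. But $K$ is invertible and $\operatorname{Law}(\xi)\le c\mu_0$ has a density, a contradiction.

For (d), let $D=\max_i\lambda'm_i-\min_i\lambda'm_i$. Then
$$\frac{e^{D/2}}n\le\Big(\frac1n\sum_ie^{\lambda'(m_i-K\xi)}\Big)^{1/2}\Big(\frac1n\sum_ie^{-\lambda'(m_i-K\xi)}\Big)^{1/2}.$$
By (9) and Cauchy–Schwarz, the right side has expectation at most $ce^{\lambda'R\lambda/2}$. Choose $\lambda$ in a direction attaining $\rho$, with $\lambda'T\lambda=t^2$ and $t\geq0$. Let $M_n\sim\sqrt{2\log n}$ be the expected maximum of $n$ independent standard normal variables. Since $\mathbb E[D/2]=tM_n$, Jensen's inequality gives
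$$c_n\ge n^{-1}\exp\big(tM_n-t^2/(2\rho)\big).$$
Taking $t=\rho M_n$ yields $c_n\ge n^{\rho-1+o(1)}$. ∎

*Proof of sufficiency and of the upper bound.* If $\rho<1$, the matrix $\Gamma-\operatorname{diag}(0,T)$ is positive definite, because the Schur complement of its upper-left block is $R-T$. For small $\varepsilon>0$, Lemma 4(a) then gives $\mathcal N(0,\varepsilon I)\otimes\mathcal N(b,T)\le c\,\mathcal N(0,\Gamma)$ for some $c$. Hence $C(F)<\infty$, proving (c).

For (b) and (d), assume $1$-consistency. Write $m_i=b+T^{1/2}z_i$, with the $z_i$ independent standard normal vectors.

*Step 1: a reduction.* Fix $\gamma>0$ with $\rho\le1+\gamma$. Suppose a random vector $y$ satisfies
$$\operatorname{Law}(y\mid z_i)\le\ell\,\mathcal N(z_i,\gamma^{-1}I)\qquad\text{for }i=1,\dots,n.\tag{10}$$
I claim that $c_n\le a\ell$, where $a$ does not depend on $n$.

Set $\beta=\gamma/(1+\gamma)$, $W=A-T+\beta T$, and $\Phi=AW^{-1}$. Since
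$$W=A-T/(1+\gamma)\succeq A-R=A\Sigma^{-1}A,$$
the matrix $W$ is positive definite and $AW^{-1}A\preceq\Sigma$. Define
$$\xi=\Phi\big(b+\beta T^{1/2}y\big).$$
If $y$ given $z_i$ had exactly the law $\mathcal N(z_i,\gamma^{-1}I)$, its variance would be $I/\beta$. The pair $(\xi,m_i)$ would then be normal with mean $(\Phi b,b)$ and positive definite covariance
$$\tilde\Gamma=\begin{pmatrix}\beta\Phi T\Phi'&\beta\Phi T\\\beta T\Phi'&T\end{pmatrix}.$$
By (10), its actual law is at most $\ell$ times this normal law. Using $\Phi W=A$,
$$\Gamma-\tilde\Gamma=\begin{pmatrix}\Phi\\I\end{pmatrix}(A-T)\begin{pmatrix}\Phi'&I\end{pmatrix}+\begin{pmatrix}\Sigma-AW^{-1}A&0\\0&0\end{pmatrix}\succeq0.$$
By (a), $b=(A-T)u$ for some $u$, and this matrix maps $(0,u)$ to $(\Phi b,b)$. Lemma 4(a) gives $\operatorname{Law}(\xi,m_i)\le a\ell\,\mathcal N(0,\Gamma)$ with $a$ independent of $n$. The claim follows from (1).

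*Step 2: the threshold.* Take $\gamma=1$ and first let $d=1$. The posteriors $\mathcal N(z,1)$, with $z$ standard normal, are ordered. The coupling $y=z_1+z_2$ shows that $g\equiv1$ is a $2$-weight for them. By (5), the constant $(n-1)^2$ is an $n$-weight, with coupling
$$y=\min_iz_i+\max_iz_i.$$
For general $d$, apply this construction in each coordinate. The coordinates are independent, so (10) holds with $\ell=(n-1)^{2d}$. This proves (b), including the boundary $\rho=2$.

*Step 3: the exponent.* Fix $\rho-1<\gamma<\eta<1$. Let $r_1\ge r_2$ be the two largest norms among $z_1,\dots,z_n$, let $z^*$ be the vector of norm $r_1$, and put
$$y_0=(1-r_2/r_1)z^*.$$
Then $|y_0-z^*|=r_2$, and $|y_0-z_i|\le(r_1-r_2)+r_2=r_1$ for every other $z_i$. In both cases,
$$|y_0-z_i|\le\max_{j\ne i}|z_j|,$$
and the right side is independent of $z_i$.

Let $y$ be $y_0$ plus an independent uniform draw from the unit ball, whose volume is $\omega$. Given $z_i$, the density of $y-z_i$ at $t\in\mathbb R^d$ is at most
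$$\omega^{-1}\min\{1,\ n\Pr(|z_1|\ge|t|-1)\}\le\omega^{-1}n^\eta\Pr(|z_1|\ge|t|-1)^\eta\le a'n^\eta e^{-\gamma|t|^2/2}.$$
Here $a'$ is independent of $n$ and $t$, because $\log\Pr(|z_1|\ge r)\sim-r^2/2$ and $\eta>\gamma$. Thus (10) holds with $\ell=O(n^\eta)$. Since $\eta$ can be arbitrarily close to $\rho-1$, this proves (d). ∎

**Example 3.** Let $d=1$, $\Sigma=1$, and $V=v$. Agent $i$ observes $s_i=x+\epsilon_i$, with independent normal noise of variance $v/(1-v)$. Under diagnostic expectations (Bordalo, Gennaioli, Ma, and Shleifer, 2020), her posterior is normal with variance $v$ and mean $(1+\theta)(1-v)s_i$. Hence $\rho=(1+\theta)^2$.

Suppose $\theta>-1$ and $(1+\theta)^2v<1$, so that Molavi's condition holds at every true state. Theorem 4 distinguishes the following cases.

| Reaction to signals | Least misspecification |
|---|---|
| $\theta<0$ | bounded in $n$ |
| $0\le\theta<\sqrt2-1$ | $n^{\theta(2+\theta)+o(1)}$ |
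| $\theta=\sqrt2-1$ | finite for each finite $n$, but unbounded |
| $\theta>\sqrt2-1$ | infinite already for two agents |

## 4 Discussion

### 4.1 Assumptions

The substantive assumption is that agents share one model of everyone's information. This extends Molavi's assumption that agents are ex ante identical. If each agent could instead regard all signals but her own as independent noise, his condition would again be sufficient. A rejection here is therefore a rejection of Bayesian updating under a shared model.

The finite-$n$ results use uniform domination, as Molavi's theorem does, and the Gaussian thresholds are restrictions on tails. For $n=\infty$, uniformity is immaterial. If $C(F)=\infty$, Theorem 1 makes $F^\infty$ singular with respect to every $\mathbb Q_\Delta$.

Suppressing signals is without loss. In Molavi's formulation, signals lie in $S=\Delta(X)$, have true law $\mathbb P$, and determine posteriors through a map $\varphi$. Replacing signals by Bayesian posteriors turns any subjective distribution on $X\times S^n$ with prior $\mu_0$ into a subjective model, and preserves domination.

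For the converse, suppose $|X|\ge2$. Choose an uncountable $\mathbb P$-null Borel set $N\subset S$ and a Borel injection $\iota:\Delta(X)\to N$. For $F$-almost every $\mu$, the conditional law $\mathbb P(\cdot\mid\varphi=\mu)$ is concentrated on $\varphi^{-1}(\mu)\setminus N$. Given a subjective model, draw $s_i$ from this law when $\mu_i$ is such a posterior, and set $s_i=\iota(\mu_i)$ otherwise, using independent randomizations. The signal reveals $\mu_i$ and nothing further about $x$. The construction also maps $F^n$ to $\mathbb P^n$, so it preserves domination.

### 4.2 Alternative Notions of Consistency

By Theorem 1, $\infty$-consistency requires the exact cross-section to have positive probability. This is demanding when the cross-section reveals a continuously distributed state, and it is why rational expectations ($\theta=0$ in Example 3) just fails the requirement. A weaker requirement lets the cross-section be random and asks only that a *class* of cross-sections have positive probability. In the Gaussian environment, this adds the boundary $\rho=1$ and nothing more.

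**Theorem 5.** *Fix $\Sigma$ and $V$ as in Theorem 4. Under every subjective model for infinitely many agents, the event*
$$\{\hat F_n\to F_{b,T}\text{ for some }b\text{ and some positive definite }T\not\preceq R\}$$
*has probability zero. Conversely, for every positive definite $T\preceq R$, some subjective model gives probability one to $\{\hat F_n\to F_{b,T}\text{ for some }b\}$.*

*Proof.* Let $E$ be the event that $\hat F_n$ converges to some $F_{b,T}$. On $E$, the parameters $b$ and $T$ are random variables. By dominated convergence and Lemma 3, $\mathbb E_{\mathbb Q}[\mathbf 1_E\,\delta_x\otimes F_{b,T}]$ is admissible. Lemma 4(b) gives
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_E\,e^{\lambda'(b-Kx)+\lambda'(T-R)\lambda/2}\big]\le1.$$
Averaging over $\pm\lambda$ and using $\cosh\ge1$ yields $\mathbb E_{\mathbb Q}[\mathbf 1_E\,e^{\lambda'(T-R)\lambda/2}]\le1$. Scaling up each rational vector $\lambda$ shows that $T\preceq R$ almost surely on $E$.

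For the converse, let $m_i=Kx+\zeta+\epsilon_i$, with independent $x\sim\mu_0$, $\zeta\sim\mathcal N(0,R-T)$, and $\epsilon_i\sim\mathcal N(0,T)$. Each pair $(x,m_i)$ has law $\mathcal N(0,\Gamma)$, and the cross-section converges to $F_{Kx+\zeta,T}$. ∎

Thus, in Example 3, the data generated by any $\theta>0$ are singular with respect to every shared subjective model. This remains true if the state is drawn at random.

A second alternative restricts the analyst to models in which all posteriors have the form $\mathcal N(m_i,V)$ and $(x,m_1,\dots,m_n)$ is jointly normal. Domination then forces the covariance of $(m_1,\dots,m_n)$ to be at least $\operatorname{diag}(T,\dots,T)$. With $\bar m$ the average forecast,
$$nR=\sum_i\mathbb E_{\mathbb Q}[(m_i-Kx)(m_i-Kx)']\succeq\sum_i\mathbb E_{\mathbb Q}[(m_i-\bar m)(m_i-\bar m)']\succeq(n-1)T.$$
Such models require $\rho\le n/(n-1)$. For every $n\ge3$, they miss $1$-consistent data with $n/(n-1)<\rho\le2$, all of which can be rationalized by Theorem 4(b).

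## Technical Appendix

**Lemma 1.** *Let $\mathbb H$ be a joint distribution of the state and $n\le\infty$ posteriors, and let $\mathbb H_i$ be its marginal on $(x,\mu_i)$. There is a subjective model with $\mathbb H\le c\mathbb Q$ if and only if every $\mathbb H_i/c$ is admissible.*

*Proof.* In a subjective model, $(x,\mu_i)$ has law $J_{G_i}$, where the law $G_i$ of $\mu_i$ has mean $\mu_0$. This proves necessity.

Conversely, suppose $\mathbb H_i/c\le J_{G_i}$, where each $G_i$ has mean $\mu_0$. The nonnegative measures $J_{G_i}-\mathbb H_i/c$ have the same $X$-marginal $r=\mu_0-\mathbb H_X/c$. Disintegrate them as $r(dx)\kappa_i(x,d\mu)$, and set
$$\mathbb Q=\mathbb H/c+r(dx)\bigotimes_i\kappa_i(x,d\mu_i).$$
This is a probability measure whose $(x,\mu_i)$-marginal is $J_{G_i}$ for every $i$. It is therefore a subjective model. ∎

**Lemma 2.** *Let $B(dx,d\mu)=B_\mu(dx)F(d\mu)$, where each $B_\mu$ is a probability measure. Then $B/c$ is admissible if and only if $\int\|B_\mu/\mu\|\,\mu\,F(d\mu)\le c\mu_0$.*

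*Proof.* Write $g(\mu)=\|B_\mu/\mu\|$. If the inequality holds, then $e=\mu_0-c^{-1}\int g\mu\,dF$ is a nonnegative measure. Let
$$G=gF/c+e(X)\,\delta_{e/e(X)},$$
omitting the last term if $e=0$. This extra atom is Molavi's unrealized signal. The probability measure $G$ has mean $\mu_0$, and $B\le cJ_G$.

Conversely, suppose $B\le cJ_G$ and $G$ has mean $\mu_0$. Then $F\le cG$; let $f=dF/dG$. For each Borel set $D\subseteq X$, the inequality $f(\mu)B_\mu(D)\le c\mu(D)$ holds $G$-almost surely. Using a countable generating algebra and the monotone class theorem, $f(\mu)B_\mu\le c\mu$ almost surely. Hence $fg\le c$ almost surely on $\{f>0\}$, and $\int g\mu\,dF\le c\int\mu\,dG=c\mu_0$. ∎

**Lemma 3.** *Suppose the measures $B^j$ are admissible, $B$ is a finite measure, and $\int u(x)w(\mu)\,dB^j\to\int u(x)w(\mu)\,dB$ for all bounded continuous $u,w\ge0$. Then $B$ is admissible.*

*Proof.* Let $B^j\le J_{G^j}$, where $G^j$ has mean $\mu_0$. Choose compact sets $X_l$ with $\mu_0(X\setminus X_l)\le4^{-l}$. By Prokhorov's theorem, the set
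$$\{\mu:\mu(X\setminus X_l)\le2^{-l}\text{ for all }l>l_0\}$$
is compact. By Markov's inequality, every $G^j$ gives it mass at least $1-2^{-l_0}$. A subsequence of $(G^j)$ therefore converges to some $G$.

Since $\mu\mapsto\mu(u)$ is bounded and continuous, $G$ has mean $\mu_0$ and
$$\int u(x)w(\mu)\,dB\le\int\mu(u)w(\mu)\,dG=\int u(x)w(\mu)\,dJ_G.$$
Finite Borel measures on a metric space are ordered whenever their integrals of nonnegative bounded continuous functions are. Applying this first to $w$ and then to $u$ gives $B\le J_G$ on rectangles. The inequality extends to finite disjoint unions of rectangles and, by the monotone class theorem, to all Borel sets. ∎

**Lemma 4.** *(a) For positive definite $\Omega_0,\Omega_1$, the ratio $\|\mathcal N(a,\Omega_1)/\mathcal N(0,\Omega_0)\|$ is finite if and only if $\Omega_1\preceq\Omega_0$ and $a\in\operatorname{range}(\Omega_0-\Omega_1)$.*

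*(b) In the Gaussian environment, let $\mathcal M=\{\mathcal N(m,V):m\in\mathbb R^d\}$. Every admissible $B$ satisfies*
$$\int_{X\times\mathcal M}e^{\lambda'(m-Kx)}\,dB\le e^{\lambda'R\lambda/2}\qquad\text{for all }\lambda.$$

*Proof.* (a) Up to a constant, the log density ratio at $z$ is $-\frac12z'(\Omega_1^{-1}-\Omega_0^{-1})z+z'\Omega_1^{-1}a$. It is bounded above exactly when $\Omega_1^{-1}-\Omega_0^{-1}$ is positive semidefinite and has $\Omega_1^{-1}a$ in its range. Now use $\Omega_1^{-1}-\Omega_0^{-1}=\Omega_1^{-1}(\Omega_0-\Omega_1)\Omega_0^{-1}$.

(b) Let $B\le J_G$, where $G$ has mean $\mu_0$. Integrating $e^{q'x}$ against $\int_{\mathcal M}\mu\,dG\le\mu_0$ gives $\int_{\mathcal M}e^{q'm}\,dG\le e^{q'Aq/2}$ for every $q$. The integral in the statement is therefore at most
$$e^{\lambda'KVK'\lambda/2}\int_{\mathcal M}e^{\lambda'(I-K)m}\,dG\le\exp\Big(\tfrac12\lambda'\big[KVK'+(I-K)A(I-K)'\big]\lambda\Big).$$
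The matrix in brackets equals $A-A\Sigma^{-1}A=R$. ∎
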